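\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{A Short Proof of Uniform Risk Estimation for Shrinkage in the
Diagonal Multivariate Natural Exponential Families}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Siapoutis, Richards and Sriperumbudur that an unbiased
risk estimate is uniformly close to the loss of semi-parametric shrinkage
estimators of $n$ mean vectors in $\mathbb{R}^p$. Their proof takes the shrinkage
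weights to be ordered. Their statement omits this restriction, and we show that it
is false without it. For ordered weights we prove the theorem, with its original
assumptions and rate, from one algebraic identity and a short induction. The proof
uses no martingale theory and quotes no maximal inequality. It gives an explicit
finite-sample bound, from which the results on asymptotic optimality and on
shrinkage toward the grand mean follow at once. For the normal, gamma and negative
multinomial families, the growth condition $pn^{-1/3}(\log n)^{4/3}\to0$ is relaxed
to $p/n\to0$.
\end{abstract}

\section{Introduction}

Since the work of \citet{stein} and \citet{james}, it has been known that shrinkage
can improve the simultaneous estimation of many means. A standard way to choose the
amount of shrinkage is to minimize an unbiased estimate of the risk, and this is
justified when the estimate is close to the loss uniformly over the candidates.
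Results of that kind were obtained by \citet{li}, \citet{beran} and \citet{xkb12},
and by \citet{xkb16} for scalar observations with a quadratic variance function.
\citet{srs}, cited below as SRS, extended the last of these to vectors of growing
dimension. Their main result, Theorem~3.2, gives a rate for the uniform
approximation.

In this paper we give a short proof of that theorem. Its statement first needs a
correction. As printed, it lets the weights $b_1,\dots,b_n$ range over all of
$[0,1]^n$, whereas Appendix~A of SRS assumes that $b_1\ge\dots\ge b_n$, describing
this as no loss of generality. Proposition~\ref{prop:false} shows that the printed
statement is false, so that no proof of it is possible. We prove the theorem for
ordered weights, which is the case treated by the argument of SRS and by
\citet{xkb16}. The assumptions, the range of locations and the rate are unchanged.

The proofs of \citet{xkb16} and SRS split the error into several suprema. Each is
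reduced to a maximum of partial sums by passing to the extreme points of the set of
ordered weights, a step found in \citet{li}. The partial sums are then shown to be
martingales, and Doob's $L^2$ inequality is invoked. We replace these three steps by
one: factoring out the largest weight gives a recursion for the supremum, and
squaring the recursion bounds its second moment. We also group the error so that its
three parts can be read directly against the assumptions, and we leave the location
free, so that the grand mean is a special case.

The probabilistic idea is classical. The recursion is that of \citet{lindley}. The
resulting second-moment bound for maxima of partial sums is contained in
\citet{newman}, and \citet{matula} used the same induction for negatively associated
variables. Our contribution is its direct use on the shrinkage weights, together with
the correction and the sharper consequences given below.

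Section~\ref{sec:model} describes the model. Section~\ref{sec:location} contains the
main theorem and its complete proof. Section~\ref{sec:mean} treats the grand mean,
and Section~\ref{sec:nef} verifies the assumptions for five exponential families.
The counterexample is proved in Appendix~\ref{app}.

\section{Distributions with quadratic diagonal variances}
\label{sec:model}

Let $Y_i=(Y_{i1},\dots,Y_{ip})$, $i=1,\dots,n$, be independent random vectors with
\[
E(Y_{ij})=\theta_{ij},\qquad \Var(Y_{ij})=\frac{V(\theta_{ij})}{\tau_{ij}},\qquad
V(t)=\nu_0+\nu_1t+\nu_2t^2 .
\]
The fixed real numbers $\nu_0,\nu_1,\nu_2$ and the integers $\tau_{ij}\ge1$ are
known, and $\tau_{ij}+\nu_2\ne0$. The coordinates of each $Y_i$ may be arbitrarily
dependent. The motivating examples are the diagonal natural exponential families of
\citet{barlev}.

We write $\|x\|=(p^{-1}\sum_jx_j^2)^{1/2}$ for $x\in\mathbb{R}^p$, and put
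\[
e_{ij}=Y_{ij}-\theta_{ij},\qquad v_{ij}=\frac{V(Y_{ij})}{\tau_{ij}+\nu_2},\qquad
M=\max_{i,j}|Y_{ij}| .
\]
Since $EV(Y_{ij})=V(\theta_{ij})+\nu_2\Var(Y_{ij})=(\tau_{ij}+\nu_2)\Var(Y_{ij})$,
we have
\begin{equation}\label{eq:unbiased}
E(v_{ij})=\Var(Y_{ij}).
\end{equation}

\section{Shrinkage toward a location}
\label{sec:location}

For $b\in[0,1]^n$ and $\mu\in\mathbb{R}^p$, estimate $\theta_i$ by
$(1-b_i)Y_i+b_i\mu$. The loss and the risk estimate of SRS are
\begin{align*}
\ell_{b,\mu}&=\frac1{np}\sum_{i,j}\big[e_{ij}-b_i(Y_{ij}-\mu_j)\big]^2,\\
\hat R_{b,\mu}&=\frac1{np}\sum_{i,j}\big[b_i^2(Y_{ij}-\mu_j)^2+(1-2b_i)v_{ij}\big].
\end{align*}
Their assumptions, along a sequence on which $n,p\to\infty$, are these:
\begin{itemize}
\item[(A)] $A:=(np)^{-1}\sum_{i,j}\Var(Y_{ij})=O(1)$;
\item[(B)] $B:=(np)^{-1}\sum_{i,j}\theta_{ij}^2\Var(Y_{ij})=O(1)$;
\item[(C)] $C:=(np)^{-1}\sum_{i,j}\Var(Y_{ij}^2)=O(1)$;
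\item[(D)] $D:=\max_{i,j}\big(\tau_{ij}/(\tau_{ij}+\nu_2)\big)^2=O(1)$;
\item[(E)] $E(M^2)/n=O(n^{-\alpha}p^\beta)$, where $\alpha>0$, $\beta\ge0$ and
$n^{-\alpha}p^\beta\to0$.
\end{itemize}

Theorem~3.2 of SRS is stated for the set $\Lambda=[0,1]^n\times[-M,M]^p$. On that
set the error need not even tend to zero.

\begin{proposition}\label{prop:false}
Let $Y_1,\dots,Y_n$ be independent normal vectors with mean zero, unit variances and
all correlations equal to $1/2$, and let $p/n\to0$. Then \textnormal{(A)--(E)} hold
with $V\equiv1$ and $\tau_{ij}=1$, but there is an absolute constant $c_0>0$ such
that
\[
E\Big(\sup_{(b,\mu)\in\Lambda}|\hat R_{b,\mu}-\ell_{b,\mu}|\Big)\ge c_0 .
\]
Moreover, any minimizer of $\hat R_{b,\mu}$ over $\Lambda$ has risk at least $c_0$,
although $\Lambda$ contains a fixed pair with zero loss.
\end{proposition}

The proof is in Appendix~\ref{app}. We therefore work with the ordered sets
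\[
\Psi_\downarrow=\{b:1\ge b_1\ge\dots\ge b_n\ge0\},\qquad
\Lambda_\downarrow=\Psi_\downarrow\times[-M,M]^p .
\]
The next two results contain Theorems~3.2 and~3.3 of SRS for these sets. Minimizers
are always chosen measurably.

\begin{theorem}\label{thm:uniform}
Let $A,B,C$ be finite, and let $\rho\ge0$ be a square-integrable random variable,
which may depend on the data. Then
\begin{equation}\label{eq:finite}
E\Big(\sup_{b\in\Psi_\downarrow,\,\|\mu\|\le\rho}|\hat R_{b,\mu}-\ell_{b,\mu}|\Big)
\le\frac6{\sqrt n}\Big(\sqrt{D(C+\nu_1^2A)}+\sqrt B+\sqrt{A\,E(\rho^2)}\Big).
\end{equation}
In particular, under \textnormal{(A)--(E)},
\begin{equation}\label{eq:rate}
E\Big(\sup_{(b,\mu)\in\Lambda_\downarrow}|\hat R_{b,\mu}-\ell_{b,\mu}|\Big)
=O\big(n^{-1/2}+n^{-\alpha/2}p^{\beta/2}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:optimal}
Assume \textnormal{(A)--(E)}, and let $(b^*,\mu^*)$ minimize $\hat R_{b,\mu}$ over
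$\Lambda_\downarrow$. For any data-dependent
$(\hat b,\hat\mu)\in\Lambda_\downarrow$,
\[
E\big[(\ell_{b^*,\mu^*}-\ell_{\hat b,\hat\mu})_+\big]
=O\big(n^{-1/2}+n^{-\alpha/2}p^{\beta/2}\big).
\]
Hence $\ell_{b^*,\mu^*}\le\ell_{\hat b,\hat\mu}
+O_{\mathbb P}(n^{-1/2}+n^{-\alpha/2}p^{\beta/2})$ and
$\limsup\,(E\ell_{b^*,\mu^*}-E\ell_{\hat b,\hat\mu})\le0$.
\end{theorem}

\begin{remark}
Any order fixed before the data are seen reduces to $\Psi_\downarrow$ by relabeling
the rows. Both theorems also hold, with the same proofs, for any nonempty closed
subset of $\Psi_\downarrow$. This covers Requirement (MON) of \citet{xkb16} and the
ordering by the known constants $\tau_{i\cdot}$ in Appendix~A of SRS. What cannot be
done is to relabel the rows separately for each $b$ inside the supremum.
\end{remark}

For an $n\times p$ array $X$, define $S(X)\ge0$ by
\[
S(X)^2=\frac1p\sum_{j=1}^p\ \max_{b\in\Psi_\downarrow}
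\Big(\frac1n\sum_{i=1}^nb_iX_{ij}\Big)^2 .
\]
By the Cauchy--Schwarz inequality in $j$,
\begin{equation}\label{eq:cs}
\Big|\frac1{np}\sum_{i,j}b_i\mu_jX_{ij}\Big|\le\|\mu\|\,S(X)
\qquad(b\in\Psi_\downarrow,\ \mu\in\mathbb{R}^p).
\end{equation}
Here either or both of $b$ and $\mu$ may be a vector of ones.

\begin{lemma}\label{lem}
If $X$ has independent rows and centered, square-integrable entries, then
\[
E\big(S(X)^2\big)\le\frac2n\cdot\frac1{np}\sum_{i,j}\Var(X_{ij}).
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be a column of $X$. Let $H_k$ be the maximum of
$\sum_{i\ge k}b_ix_i$ over $1\ge b_k\ge\dots\ge b_n\ge0$, with $H_{n+1}=0$.
Factoring out $t=b_k$ leaves weights of the same kind on $x_{k+1},\dots,x_n$, so
\[
H_k=\max_{0\le t\le1}t\,(x_k+H_{k+1})=(x_k+H_{k+1})_+ .
\]
As $x_k$ is centered and independent of $H_{k+1}$, this gives
$E(H_k^2)\le E(x_k^2)+E(H_{k+1}^2)$. Hence $E(H_1^2)\le\sum_iE(x_i^2)$. The same
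bound holds for the maximum $\tilde H_1$ formed from $-x_1,\dots,-x_n$, and
$\max_{b\in\Psi_\downarrow}(\sum_ib_ix_i)^2\le H_1^2+\tilde H_1^2$. Divide by $n^2$
and average over the columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $W_{ij}=Y_{ij}^2-v_{ij}-\theta_{ij}^2$, which is centered by
\eqref{eq:unbiased}. We drop the indices for the moment. Up to an additive constant,
$W$ equals $(\tau Y^2-\nu_1Y)/(\tau+\nu_2)$. Since $\tau\ge1$,
\begin{equation}\label{eq:varW}
\Var(W)\le2D\big(\Var(Y^2)+\nu_1^2\Var(Y)\big).
\end{equation}
From $Y=\theta+e$ we get $v-e^2=2\theta e-W$. The summand of
$\hat R_{b,\mu}-\ell_{b,\mu}$ is therefore
\begin{align}
(1-2b)v-e^2+2be(Y-\mu)&=(1-2b)(v-e^2)+2be(\theta-\mu)\notag\\
&=(2b-1)W+2(1-b)\theta e-2b\mu e .\label{eq:identity}
\end{align}
Average over $i,j$ and apply \eqref{eq:cs}, writing $\theta e$ for the array
$(\theta_{ij}e_{ij})$. For all $b\in\Psi_\downarrow$ and $\|\mu\|\le\rho$,
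\[
|\hat R_{b,\mu}-\ell_{b,\mu}|\le3S(W)+4S(\theta e)+2\rho\,S(e).
\]
By Lemma~\ref{lem} and \eqref{eq:varW}, the second moments of $S(W)$, $S(\theta e)$
and $S(e)$ are at most $4D(C+\nu_1^2A)/n$, $2B/n$ and $2A/n$, respectively. Taking
expectations and using the Cauchy--Schwarz inequality gives \eqref{eq:finite}. Since
$\|\mu\|\le M$ on $\Lambda_\downarrow$, the choice $\rho=M$ gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We use the standard comparison. Since
$\hat R_{b^*,\mu^*}\le\hat R_{\hat b,\hat\mu}$,
\begin{equation}\label{eq:compare}
\ell_{b^*,\mu^*}-\ell_{\hat b,\hat\mu}
\le2\sup_{(b,\mu)\in\Lambda_\downarrow}|\hat R_{b,\mu}-\ell_{b,\mu}| .
\end{equation}
Now apply \eqref{eq:rate}, and Markov's inequality for the bound in probability.
\end{proof}

\section{Shrinkage toward the grand mean}
\label{sec:mean}

Let $\bar Y=n^{-1}\sum_iY_i$ and $\bar\theta=E(\bar Y)$. The estimator
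$(1-b_i)Y_i+b_i\bar Y$ has loss $\ell_b=\ell_{b,\bar Y}$, and the risk estimate
(4.4) of SRS can be written as
\begin{equation}\label{eq:grand}
\hat R_b=\hat R_{b,\bar Y}+\frac2{n^2p}\sum_{i,j}b_iv_{ij}.
\end{equation}
The following result contains their Theorems~4.2 and~4.3 for ordered weights.

\begin{theorem}\label{thm:mean}
Under \textnormal{(A)--(D)},
\[
E\Big(\sup_{b\in\Psi_\downarrow}|\hat R_b-\ell_b|\Big)
=O\big(n^{-1/2}(1+\|\bar\theta\|)\big).
\]
The same bound holds for $E[(\ell_{b^*}-\ell_{\hat b})_+]$, where $b^*$ minimizes
$\hat R_b$ over $\Psi_\downarrow$ and $\hat b\in\Psi_\downarrow$ is any
data-dependent choice. If \textnormal{(E)} also holds, the bound is
$O(n^{-1/2}+n^{-\alpha/2}p^{\beta/2})$.
\end{theorem}

\begin{proof}
By $v=e^2+2\theta e-W$ and \eqref{eq:varW},
\[
\frac1{np}\sum_{i,j}E|v_{ij}|\le A+2\sqrt B+\sqrt{2D(C+\nu_1^2A)}=O(1).
\]
The last term of \eqref{eq:grand} thus contributes $O(1/n)$ to the expected
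supremum. For the rest, apply \eqref{eq:finite} with $\rho=\|\bar Y\|$, for which
$E(\rho^2)=\|\bar\theta\|^2+A/n$. The second assertion follows as in
\eqref{eq:compare}, and the third from
$\|\bar\theta\|^2\le E(\rho^2)\le E(M^2)$.
\end{proof}

\section{Shrinkage in the diagonal multivariate natural exponential families}
\label{sec:nef}

Only the marginal laws enter the verification of the assumptions. In the five
families considered by SRS, with their normalizations, these laws are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Family & Law of $Y_{ij}$ & $V(t)$ & $\tau_{ij}$\\
\hline
normal & normal, variance $1$ & $1$ & $1$\\
Poisson & Poisson & $t$ & $1$\\
gamma & gamma, fixed shape $\lambda$ & $t^2/\lambda$ & $1$\\
multinomial & binomial$/N_i$ & $t-t^2$ & $N_i\ge2$\\
negative multinomial & negative binomial$/N_i$ & $t+t^2$ & $N_i\ge1$\\
\hline
\end{tabular}
\end{center}

\begin{proposition}\label{prop:nef}
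Let $r=3$ in the Poisson case and $r=4$ otherwise, and suppose that
$\sum_{i,j}|\theta_{ij}|^r=O(np)$, which is automatic in the multinomial case. Then
Theorem~\ref{thm:mean} holds with rate $n^{-1/2}$, whatever the growth of $p$.
Theorems~\ref{thm:uniform} and~\ref{thm:optimal} hold with rate
\begin{itemize}
\item[(i)] $(p/n)^{1/4}$ in the normal, gamma and negative multinomial cases, if
$p/n\to0$;
\item[(ii)] $(p^2/n)^{1/6}$ in the Poisson case, if $p^2/n\to0$;
\item[(iii)] $n^{-1/2}$ in the multinomial case, whatever the growth of $p$.
\end{itemize}
\end{proposition}

\begin{proof}
The table gives $D\le4$. In a univariate natural exponential family the cumulants
satisfy $\kappa_{k+1}=\kappa_2\,d\kappa_k/d\theta$ \citep{morris}. Here
$\kappa_2=V/\tau$, so $\kappa_3=\kappa_2V'/\tau$ and
$\kappa_4=\kappa_2((V')^2+2\nu_2V)/\tau^2$, with $V$ and $V'$ evaluated at $\theta$.
Writing $c$ for constants that depend only on $\nu_0,\nu_1,\nu_2$, we obtain
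\[
\Var(Y^2)=\kappa_4+2\kappa_2^2+4\theta\kappa_3+4\theta^2\kappa_2
\le c(1+\theta^2)V(\theta).
\]
Every summand in $A$, $B$ and $C$ is therefore at most $c(1+|\theta_{ij}|^r)$, which
proves (A)--(C). Also $\|\bar\theta\|^2\le(np)^{-1}\sum_{i,j}\theta_{ij}^2=O(1)$,
which gives the first assertion.

For (E), note that
$M^2\le\max_{i,j}E(Y_{ij}^2)+\big[\sum_{i,j}(Y_{ij}^2-EY_{ij}^2)^2\big]^{1/2}$.
Hence
\[
E(M^2)\le c\big(1+\max_{i,j}\theta_{ij}^2\big)+\sqrt{npC}=O\big((np)^{2/r}\big),
\]
and we may take $\alpha=1-2/r$ and $\beta=2/r$. This gives (i) and (ii). In the
multinomial case $M\le1$, so we may take $\alpha=1$ and $\beta=0$.
\end{proof}

\begin{remark}
For both classes of estimators, SRS require $pn^{-1/3}(\log n)^{4/3}\to0$ in case
(i) and $p^2/n\to0$ in cases (ii) and (iii). In the three discrete families they also
require $\inf_i\theta_{ij}>0$, which is not needed here.
\end{remark}

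\appendix

\section{Proof of Proposition~\ref{prop:false}}
\label{app}

\begin{proof}
Here $A=D=1$, $B=0$ and $C=2$. Also
$E(M^2)\le(\sum_{i,j}EY_{ij}^4)^{1/2}=\sqrt{3np}$, so (E) holds with
$\alpha=\beta=1/2$.

We have $\|Y_i\|\ge|p^{-1}\sum_jY_{ij}|$, and this average is centered normal with
variance $(1+1/p)/2\ge1/2$. With $Z$ standard normal, it follows that
\begin{equation}\label{eq:c0}
E\big[(\|Y_i\|-1)_+^2\big]\ge c_0:=E\big[(|Z|/\sqrt2-1)_+^2\big]>0 .
\end{equation}
Take $\mu=0$, and let $b_i=1$ if $\|Y_i\|>1$ and $b_i=0$ otherwise. This pair lies in
$\Lambda$. Since $\theta_{ij}=0$ and $W_{ij}=Y_{ij}^2-1$, identity
\eqref{eq:identity} gives
\[
\hat R_{b,0}-\ell_{b,0}=\frac1n\sum_i\big|\|Y_i\|^2-1\big|
\ge\frac1n\sum_i(\|Y_i\|-1)_+^2 .
\]
With \eqref{eq:c0}, this proves the first assertion.

Next let $(b,\mu)$ minimize $\hat R_{b,\mu}$ over $\Lambda$, and put
$d_i=\|Y_i-\mu\|$. Then $b_i$ minimizes $t^2d_i^2-2t$ over $t\in[0,1]$, so
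$b_i^2d_i^2\le b_id_i^2\le1$. The estimate of $\theta_i=0$ thus lies within distance
$1$ of $Y_i$, and its norm is at least $(\|Y_i\|-1)_+$. By \eqref{eq:c0} the risk is
at least $c_0$. On the other hand, $b=(1,\dots,1)$ and $\mu=0$ give zero loss.
\end{proof}

\begin{remark}
The last paragraph applies equally to $\hat R_b$, with $\mu=\bar Y$ and with $2t$
replaced by $2(1-1/n)t$. The minimizer over $[0,1]^n$ again has risk at least $c_0$,
while $b=(1,\dots,1)$ has risk $1/n$. By the comparison in \eqref{eq:compare}, the
expected supremum of $|\hat R_b-\ell_b|$ over $[0,1]^n$ is at least $(c_0-1/n)/2$.
Thus Theorems~3.2, 3.3, 4.2 and~4.3 of SRS all fail for unrestricted weights.
\end{remark}

\end{document}
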